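\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the number of solutions of the vector equation $Ax-\|x\|_1x=b$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real solutions of the equation $Ax-\|x\|_1x=b$ in $\R^n$ are counted. If $\|A\|_1\le2$ and $\|b\|_1\le1$, then only $O(n^2)$ solutions have an inverse Jacobian bounded by a fixed power of $n$. When that power is large enough, the order $n^2$ is attained by Toeplitz $M$-matrices and positive vectors satisfying the hypotheses under which Wang, Kim and Meng proved that there is exactly one small solution. The restriction on the conditioning cannot be dropped. For all large $n$ there are $M$-matrix equations, not necessarily Toeplitz, with at least $cn^2(\log n)^{1/6}$ nondegenerate solutions. The last result rests on a construction of sums of absolute values of $m$ polynomials of degree at most $d$ that cross a level more often than any fixed multiple of $md$.
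\end{abstract}

\section{Introduction}

The subject of this paper is the set of all real solutions of
\begin{equation}\label{eq:main}
Ax-\|x\|_1x=b,
\end{equation}
where $A\in\R^{n\times n}$ and $b\in\R^n$. The case of main interest is
\begin{equation}\label{eq:adm}
A=(2-\omega)I-M,\quad M\ge0,\quad \|M\|_1\le\omega<1,\quad b\ge0,\quad 0<\|b\|_1<(1-\omega)^2,
\end{equation}
in which $A$ is an invertible $M$-matrix. We call such a pair $(A,b)$ \emph{admissible}. We call it a \emph{Toeplitz pair} if, in addition, $M=T_n(a)=(a_{j-i})_{i,j=1}^n$ and $\omega=\|a\|_{\mathcal W}=\sum_{|k|<n}|a_k|$.

Wang, Kim and Meng \cite{WKM} were led to Toeplitz pairs by the computation of square roots of quasi-Toeplitz $M$-matrices. They proved that exactly one solution satisfies $\|x\|_1<1-\omega$, and they computed it by fixed-point, Newton and doubling iterations. They also tested these iterations on non-Toeplitz data with $\omega=\|M\|_1$. Their theorem selects one solution and leaves the others aside. We ask how many others there can be.

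For two neighbouring equations the count is linear in $n$. If $\|x\|_1$ is replaced by $\one^Tx$, one obtains an algebraic Riccati equation, whose solutions correspond to eigenvectors of a matrix of order $n+1$; see \cite{BIM}. If it is replaced by $\|x\|_2$, the possible norms are roots of a polynomial of degree $2n+2$, much as for the secular equation of \cite{FG}. Equation \eqref{eq:main} is instead a different Riccati equation in each of the $2^n$ orthants, and its scalar form involves a sum of absolute values of polynomials. The closest zero estimate known to us is due to Binyamini, Kiro, Logunov, Novikov and Zakharov \cite[Theorem 1.3]{BKLNZ}. It bounds by $4m^3d+m$ the number of zeros of a nontrivial combination of $m$ linearly independent real powers of polynomials of degree at most $d$, on an interval where these polynomials are positive. In our problem the polynomials change sign, and an elementary count gives $O(n^3)$ nondegenerate solutions. We know of no earlier improvement of this count, and of no earlier superlinear lower bound.

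We show that the answer depends on the conditioning, measured by the norm $\kappa(x)$ of the inverse Jacobian. For every sufficiently large fixed $\gamma$, the largest possible number of solutions with $\kappa(x)\le n^\gamma$ is $\Theta(n^2)$. The upper bound holds for all real data with $\|A\|_1\le2$ and $\|b\|_1\le1$ (Theorem \ref{thm:upper}). The lower bound holds for Toeplitz pairs, although these have only $3n-1$ parameters (Theorem \ref{thm:toep}). Since general data have $n^2+n$ parameters, one might expect a quadratic bound with no assumption on the conditioning. This is false: admissible pairs, not necessarily Toeplitz, can have $cn^2(\log n)^{1/6}$ nondegenerate solutions (Theorem \ref{thm:super}).

The upper bound uses integral Frenet curvatures and Crofton's formula, a combination developed by Novikov and Yakovenko \cite{NY}. The Toeplitz examples use the behaviour of sums of $|\sin\pi j\xi|$ at rational points. Steinerberger \cite{St} showed that $\sum_{j\le N}|\sin\pi j\xi|/j$ has a strict local minimum at $p/q$ when $q\le\sqrt N$. Here we need denominators up to a constant times $N$, and crossings of one fixed level. The superquadratic examples come from many approximate tangencies of high order between polynomial graphs; upper bounds for exact tangencies were given by Zahl \cite{Za}.

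The remainder of this section fixes the notation and recalls two classical formulas. Section 2 contains the upper bound, Section 3 the two constructions, and Section 4 the conclusions.

\subsection{Preliminary Concepts}

For matrices, $\|\cdot\|_1$ is the induced norm. The letters $c,C$, when used as constants, denote positive absolute constants. We write $u\asymp v$ if $u/v$ lies between two positive constants.

A \emph{sign vector} of $x$ is a vector $\sigma\in\{-1,1\}^n$ with $\sigma^Tx=\|x\|_1$. For a solution $x$ of \eqref{eq:main} we set
\[
J_\sigma(x)=A-\|x\|_1I-x\sigma^T,\qquad \kappa(x)=\min_\sigma\|J_\sigma(x)^{-1}\|_1 .
\]
The minimum is over the sign vectors of $x$, and a singular matrix contributes $\infty$. We call $x$ \emph{nondegenerate} if $\kappa(x)<\infty$. If $x$ has no zero entry, then $J_\sigma(x)$ is the Jacobian of \eqref{eq:main}, and $\kappa(x)$ is the absolute condition number of $x$ with respect to $b$.

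As in \cite{WKM}, if $\mu$ is not an eigenvalue of $A$ we put
\[
x(\mu)=(A-\mu I)^{-1}b,\qquad f(\mu)=\|x(\mu)\|_1 .
\]
A solution of norm $\mu$ then exists if and only if $f(\mu)=\mu$, and it equals $x(\mu)$.

\begin{lemma}[Crofton's formula \cite{Sa}]\label{lem:crofton}
The length of a smooth parametrized curve on a Euclidean unit sphere is $\pi$ times the mean number of parameter values at which it meets a uniformly random hyperplane through the origin.
\end{lemma}

\begin{lemma}[Lagrange's expansion {\cite[\S7.32]{WW}}]\label{lem:lagrange}
Let $P,\rho$ be polynomials. For small $\eps$, the solution $y$ near $t$ of $y+\eps\rho(y)=t$ satisfies
\begin{equation}\label{eq:lagrange}
P(y)=P(t)+\sum_{l\ge1}\frac{(-\eps)^l}{l!}\,\frac{d^{\,l-1}}{dt^{\,l-1}}\big(\rho(t)^lP'(t)\big).
\end{equation}
\end{lemma}

Suppose that the degrees, the coefficients of $\rho$ and the point $t$ stay bounded. By Cauchy's estimate, the terms with $l\ge K$ then sum to $O(\eps^K)$ times the largest absolute value of a coefficient of $P$.

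\section{Theoretical analysis}

In this section $n\ge2$, and $A,b$ are real with $\|A\|_1\le2$ and $\|b\|_1\le1$. This covers all admissible pairs. The norm $\mu$ of a solution satisfies $\mu^2\le2\mu+1$, so $\mu<3$.

\subsection{Solutions with a common sign pattern}

Write $x(\mu)=p(\mu)/\chi(\mu)$, where $\chi(\mu)=\det(A-\mu I)$ and the entries of $p$ are polynomials of degree at most $n-1$. Call the real roots of $\chi$, and of those entries of $p$ that are not identically zero, \emph{breakpoints}. There are at most $n+n(n-1)=n^2$ of them. They divide $\R$ into at most $n^2+1$ open intervals, which we call \emph{cells}. Distinct solutions with norms in one cell have distinct norms and the same sign vectors.

\begin{lemma}\label{lem:break}
At most $n^2+n$ nondegenerate solutions have a breakpoint as their norm.
\end{lemma}

\begin{proof}
A breakpoint that is not an eigenvalue of $A$ is the norm of at most one solution. It suffices to show that an eigenvalue $\mu$ is the norm of at most two nondegenerate solutions.

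If there is one, then $A-\mu I$ differs from a nonsingular matrix by a matrix of rank one. Its kernel is therefore spanned by one vector $z$. The solutions of norm $\mu$ form a level set of the convex function $\|\cdot\|_1$ on a line with direction $z$. This set has at most two points or is a segment. At an interior point $x$ of such a segment, every sign vector satisfies $\sigma^T(x\pm\theta z)\le\mu=\sigma^Tx$ for small $\theta>0$. Hence $\sigma^Tz=0$ and $J_\sigma(x)z=0$, so $x$ is degenerate.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $\kappa\ge1$, and let $x_0,\dots,x_r$ be distinct solutions with norms in one cell and $\kappa(x_j)\le\kappa$. Set $v_j=(1,x_j)/\|(1,x_j)\|_2$. For every subspace $V\subseteq\R^{n+1}$ of dimension at most $r$,
\[
\max_j\operatorname{dist}(v_j,V)\ge\frac1{20(r+1)\sqrt n\,\kappa},
\]
where the distance is Euclidean. In particular, $r\le n$.
\end{lemma}

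\begin{proof}
Put $\mu_j=\|x_j\|_1$. Choose a sign vector $\sigma_j$ for which $J_j=J_{\sigma_j}(x_j)$ satisfies $\|J_j^{-1}\|_1\le\kappa$. Since $\sigma_j^Tx_i=\mu_i$ for all $i$, equation \eqref{eq:main} gives
\[
J_j(x_i-x_j)=(\mu_i-\mu_j)(x_i-x_j).
\]
Thus $\sigma_j^TJ_j^{-1}(x_i-x_j)=1$ for $i\ne j$. The linear functional
\[
\ell_j(z_0,z)=\|(1,x_j)\|_2\,\big(z_0-\sigma_j^TJ_j^{-1}(z-z_0x_j)\big)
\]
therefore satisfies $\ell_j(v_i)=\delta_{ij}$. Its Euclidean norm is at most $4(1+3\kappa+\sqrt n\,\kappa)\le20\sqrt n\,\kappa$.

The $r+1$ orthogonal projections of the $v_i$ onto $V$ satisfy a linear relation, with coefficients $\alpha_i$ such that $\max_i|\alpha_i|=\alpha_j=1$ for some $j$. Then $\|\sum_i\alpha_iv_i\|_2\le(r+1)\max_i\operatorname{dist}(v_i,V)$, whereas $\ell_j(\sum_i\alpha_iv_i)=1$. This proves the inequality. Taking $V=\R^{n+1}$ rules out $r\ge n+1$.
\end{proof}

\subsection{Related polynomial curves}

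Lemma \ref{lem:indep} says that an arc of $(\chi,p)$ which carries many well-conditioned solutions in one cell cannot be close to a subspace of small dimension. We now bound the number of such arcs.

For a nonzero polynomial map $\Gamma$ from $\R$ to a Euclidean space and a compact interval $\mathcal I$, define
\[
\delta_r(\mathcal I)=\inf_{\dim V\le r}\ \sup_{t\in\mathcal I,\ \Gamma(t)\ne0}\operatorname{dist}\big(\Gamma(t)/\|\Gamma(t)\|_2,\,V\big).
\]

\begin{lemma}\label{lem:frenet}
If $\Gamma$ has degree at most $d$, $r\ge1$, and $\mathcal I_1,\mathcal I_2,\dots$ are disjoint compact intervals, then $\sum_j\delta_r(\mathcal I_j)^{1/r}\le\pi rd$.
\end{lemma}

\begin{proof}
Let $W_i=\Gamma\wedge\Gamma'\wedge\dots\wedge\Gamma^{(i)}$, a polynomial map of degree at most $(i+1)d$. If $W_r\equiv0$, then any $r+1$ coordinates of $\Gamma$ have zero Wronskian and are linearly dependent. In that case $\Gamma$ lies in a subspace of dimension at most $r$, and there is nothing to prove.

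Otherwise, divide each $W_i$, $i\le r$, by the greatest common divisor of its coordinates. The resulting maps do not vanish on $\R$, and they extend the osculating flag of $\Gamma$ smoothly to all of $\R$. A smooth orthonormal frame $e_0,\dots,e_r$ adapted to this flag satisfies $e_0=\pm\Gamma/\|\Gamma\|_2$ wherever $\Gamma\ne0$, and
\[
e_i'=-k_{i-1}e_{i-1}+k_ie_{i+1},\qquad 0\le i<r,
\]
where the first term is absent for $i=0$. The unit multivector $e_0\wedge\dots\wedge e_i$ has speed $|k_i|$. It meets almost every hyperplane through the origin at most $(i+1)d$ times. By Lemma \ref{lem:crofton},
\begin{equation}\label{eq:curv}
\int_\R|k_i|\le\pi(i+1)d\le\pi rd,\qquad 0\le i<r.
\end{equation}

Fix an interval $\mathcal I$ and a point $t_0\in\mathcal I$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the span of $e_0(t_0),\dots,e_{r-1}(t_0)$. For $i<r$, the Lipschitz function $U_i=(\sum_{j\le i}\|\Pi e_j\|_2^2)^{1/2}$ vanishes at $t_0$. The Frenet equations give $(U_i^2)'=2k_i(\Pi e_i)^T\Pi e_{i+1}$. Hence $|U_i'|\le|k_i|\,\|\Pi e_{i+1}\|_2$ almost everywhere, and
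\[
\max_{\mathcal I}\|\Pi e_i\|_2\le\max_{\mathcal I}\|\Pi e_{i+1}\|_2\int_{\mathcal I}|k_i|.
\]
As $\|\Pi e_r\|_2\le1$, we obtain $\delta_r(\mathcal I)\le\prod_{i<r}\int_{\mathcal I}|k_i|$. Therefore $\delta_r(\mathcal I)^{1/r}\le\frac1r\sum_{i<r}\int_{\mathcal I}|k_i|$. Summing over the intervals and using \eqref{eq:curv} proves the lemma.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n\ge2$, $\|A\|_1\le2$ and $\|b\|_1\le1$. Then equation \eqref{eq:main} has at most $(n+1)(n^2+n+1)$ nondegenerate solutions. For $1\le\kappa\le e^{\sqrt n}$, the number of solutions with $\kappa(x)\le\kappa$ is at most
\[
Cn^2\Big(1+\frac{\log\kappa}{\log n}\Big).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:indep}, a cell contains the norms of at most $n+1$ nondegenerate solutions. Together with Lemma \ref{lem:break}, this gives the first bound.

For the second, let $r\ge1$. In each cell, order the solutions with $\kappa(x)\le\kappa$ by their norms. Split them into groups of $r+1$ consecutive solutions, leaving at most $r$ over. The norms in the different groups span disjoint compact intervals. For $\Gamma=(\chi,p)$, which has degree $n$, Lemma \ref{lem:indep} gives $\delta_r\ge(20(r+1)\sqrt n\,\kappa)^{-1}$ on each of these intervals. Lemma \ref{lem:frenet} then bounds the number of groups, so the number of solutions is at most
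\[
n^2+n+r(n^2+1)+\pi r(r+1)\,n\,\big(20(r+1)\sqrt n\,\kappa\big)^{1/r}.
\]
Take $r=1+\lceil2\log\kappa/\log n\rceil$. The last factor is then at most $40\sqrt n$, and $r=O(\sqrt n)$. Thus the whole expression is $O(rn^2)$.
\end{proof}

\section{Equations with many solutions}

\subsection{Construction of admissible pairs}

The sign conditions in \eqref{eq:adm} can be met at the cost of doubling the dimension. In the Toeplitz case this can be done without losing the structure.

\begin{lemma}\label{lem:transfer}
Let $n\ge2$, $\nu=\lfloor n/2\rfloor$, $G\in\R^{\nu\times\nu}$, $h\in\R^\nu$ and $0<\delta<1$. Let $\mathcal I$ be a compact interval containing no eigenvalue of $G$, and put $\varphi(t)=\|(tI-G)^{-1}h\|_1$. Suppose that $\mathcal I$ contains $\mathcal N$ intervals with disjoint interiors, each having $\varphi\le1-\delta$ at one endpoint and $\varphi\ge1+\delta$ at the other. Let $H$ be an upper bound for $n$, $1/\delta$, $\|G\|_1$ and $\|h\|_1$, and for $|t|$ and $\|(tI-G)^{-1}\|_1$ on $\mathcal I$.

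Then there is an admissible pair of order $n$, with $\omega=\|M\|_1$ and $b>0$, for which \eqref{eq:main} has at least $\mathcal N$ solutions with no zero entry and with $\kappa(x)\le H^C$. If $G$ is Toeplitz, there is also a Toeplitz pair with $b>0$ for which this conclusion holds.
\end{lemma}

\begin{proof}
Let $\ell=n-\nu$, and let $E\in\R^{n\times\nu}$ have the columns $e_i-e_{i+\ell}$, $1\le i\le\nu$. Let $S$ be the symmetric Toeplitz matrix with ones on the diagonals $0,\pm\ell$ and zeros elsewhere. Then $E^TE=2I$ and $E^T\one=0$. The kernel of $S$ is the range of $E$, and the nonzero eigenvalues of $S$ belong to $\{1,2\}$.

We first find $\widehat G\ge0$ with $\frac12E^T\widehat GE=G$. In general, start from $\frac12EGE^T$. If $G=(g_{j-i})$ is Toeplitz, start instead from the Toeplitz matrix with diagonals
\[
\widehat g_0=g_0,\qquad \widehat g_{\pm(k+\ell)}=-2g_{\pm k}\quad(0<k<\nu),
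\]
all others being zero. It satisfies $\widehat g_k-\frac12(\widehat g_{k+\ell}+\widehat g_{k-\ell})=g_k$ for $|k|<\nu$, as required. In both cases, adding $2H\one\one^T$ gives a suitable $\widehat G$.

For a small $\eps>0$ set
\[
M=\tfrac16S+\eps\widehat G,\qquad \alpha=2-\omega,\qquad A=\alpha I-M,\qquad b=\alpha\eps\big(\tfrac12Eh+H\one\big)>0 .
\]
Here $\omega=\|M\|_1$, or $\omega=\|a\|_{\mathcal W}$ when a Toeplitz pair with $M=T_n(a)$ is wanted. In either case $\omega\le\frac12+\eps H^{O(1)}$.

Let $\mu=\alpha-\eps t$ with $t\in\mathcal I$, so that $A-\mu I=\eps(tI-\widehat G)-\frac16S$. Let $\Pi$ be the orthogonal projector onto the range of $S$, and write $x=Ey+z$ with $z=\Pi x$. The system $(A-\mu I)x=\eps u$ becomes
\[
(tI-G)y-\tfrac12E^T\widehat Gz=\tfrac12E^Tu,\qquad
-\tfrac16Sz+\eps\Pi(tI-\widehat G)(Ey+z)=\eps\Pi u .
\]
For $\eps=0$ this system in $(y,z)$ is block triangular, with an inverse of norm $H^{O(1)}$. If $\eps H^{C_0}\le1$ for a large absolute constant $C_0$, a Neumann series gives, uniformly on $\mathcal I$,
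\[
\|(A-\mu I)^{-1}\|_1\le H^{O(1)}/\eps,\qquad
\big\|x(\mu)-\tfrac\alpha2E(tI-G)^{-1}h\big\|_1\le\eps H^{O(1)}.
\]
Since $\|Ey\|_1=2\|y\|_1$, the function $\psi(\mu)=f(\mu)/\mu$ differs from $\varphi(t)$ by at most $\eps H^{O(1)}$. Fix $\eps=H^{-C_1}$, with $C_1$ so large that
\[
|\psi(\mu)-\varphi(t)|\le\delta/2,\qquad \omega\le3/4,\qquad \|b\|_1<1/32,\qquad \eps H\le1/4 .
\]
Then $\mu$ ranges over an interval of length at most $1/2$, on which $\mu\ge1$.

No entry of $x(\mu)$ vanishes identically, because $\mu x(\mu)\to-b$ as $\mu\to\infty$. So the entries have finitely many zeros, and $\psi$ is smooth away from them. The values of $\psi$ at these zeros, and at the points where $|\psi'|<\delta/2$, form a set of measure at most $\delta/4$. Choose $\tau\in(1-\delta/2,1+\delta/2)$ outside this set, and replace $b$ by $b/\tau$. The pair is admissible, since now $\|b\|_1<1/16\le(1-\omega)^2$.

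Each of the $\mathcal N$ intervals has an interior point at which the original $\psi$ equals $\tau$. This gives $\mathcal N$ distinct solutions $x$ of the new equation, with no zero entry. At their norms, the new function $f$ satisfies $|f'(\mu)-1|=\mu|\psi'(\mu)|/\tau\ge\delta/3$. With $X=(A-\mu I)^{-1}$ we have $f'(\mu)=\sigma^TXx$, so the Sherman--Morrison formula yields
\[
J_\sigma(x)^{-1}=X+\frac{Xx\sigma^TX}{1-f'(\mu)}.
\]
This matrix has norm $H^{O(1)}$.
\end{proof}

\subsection{Toeplitz pairs with quadratically many solutions}

Let $\langle y\rangle$ denote the distance from $y$ to the nearest integer. Let $\mathcal F_Q$ be the set of reduced fractions in $[0,1)$ with denominator at most $Q$. For rational $\xi$ define
\[
D(\xi)=\sum_{r\ge1,\ r\xi\notin\mathbb Z}r^{-2}\langle r\xi\rangle^{-3}.
\]

\begin{lemma}\label{lem:farey}
For $0<\theta<1$, all but at most $7\theta Q^2$ elements of $\mathcal F_Q$ satisfy $D(\xi)\le12\theta^{-3}Q$.
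\end{lemma}

\begin{proof}
Fix $r$ and $q$, and put $q'=q/\gcd(q,r)$. As $p$ runs through $0,\dots,q-1$, the number $rp/q$ runs through the multiples of $1/q'$ modulo one, each $q/q'$ times. So at most $2yq$ values of $p$ satisfy $0<\langle rp/q\rangle\le y$. Consequently,
\begin{equation}\label{eq:count}
\#\{\xi\in\mathcal F_Q:\ 0<\langle r\xi\rangle\le y\}\le2yQ^2 .
\end{equation}
Set $y_r=\theta r^{-2/3}Q^{-1/3}$ for $r\le Q$, and $y_r=1/Q$ for $r>Q$. Discard every $\xi$ with $0<\langle r\xi\rangle<y_r$ for some $r$. This cannot happen for $r>Q$, so at most $\sum_{r\le Q}2y_rQ^2\le6\theta Q^2$ fractions are discarded. By \eqref{eq:count}, the sum of $D(\xi)$ over the others is at most
\[
\sum_{r\ge1}r^{-2}\int_{y_r}^\infty3y^{-4}\cdot2yQ^2\,dy=3Q^2\sum_{r\ge1}r^{-2}y_r^{-2}\le12\theta^{-2}Q^3 .
\]
Hence at most $\theta Q^2$ of them have $D(\xi)>12\theta^{-3}Q$.
\end{proof}

Let $w(y)=y^2(1-y)^2$. Put $w_j=w(j/N)$ for $0\le j<N$, and $w_j=0$ for all other integers $j$. Consider
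\[
\Phi(\xi)=\sum_lw_{2l+1}\big|\sin\pi(l+\tfrac12)\xi\big|+\sum_lw_{2l}(1-\cos\pi l\xi),
\qquad
\Phi_0=\frac2\pi\sum_lw_{2l+1}+\sum_lw_{2l}.
\]
Note that $\Phi_0\asymp N$.

\begin{lemma}\label{lem:osc}
For all large $N$, the interval $[\frac13,\frac23]$ contains at least $cN^2$ disjoint intervals such that $\Phi/\Phi_0\le1-cN^{-2}$ at each left endpoint and $\Phi/\Phi_0\ge1+cN^{-2}$ at each right endpoint.
\end{lemma}

\begin{proof}
The absolute values of the third differences of $(w_{2l})_l$ sum to $O(N^{-2})$, and the same holds for $(w_{2l+1})_l$. Indeed, there are $O(N)$ interior differences of size $O(N^{-3})$, and $O(1)$ boundary differences of size $O(N^{-2})$. Three summations by parts show that
\[
\mathcal K(y)=\sum_lw_{2l+1}\cos(2l+1)\pi y
\]
satisfies $|\mathcal K(y)|\le CN^{-2}\langle y\rangle^{-3}$ for $y\notin\mathbb Z$. In the same way, $\sum_lw_{2l}\cos\pi l\xi=O(N^{-2})$ on $[\frac13,\frac23]$. For integers $y$ we have $\mathcal K(y)=(-1)^y\mathcal K(0)$, and $\mathcal K(0)\asymp N$.

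Now use the Fourier series $|\sin\pi u|=\frac2\pi-\frac4\pi\sum_{r\ge1}\frac{\cos2\pi ru}{4r^2-1}$. At a reduced fraction $\xi=p/q\in[\frac13,\frac23]$, separating the multiples $r=jq$ gives
\begin{equation}\label{eq:phi}
\Phi(\xi)-\Phi_0=-\frac4\pi\,\mathcal K(0)\sum_{j\ge1}\frac{(-1)^{jp}}{4j^2q^2-1}+O\big(N^{-2}(1+D(\xi))\big).
\end{equation}
The series has the sign $(-1)^p$. Its absolute value is at least $\frac1{4q^2-1}-\frac1{16q^2-1}\ge\frac3{16q^2}$.

Apply Lemma \ref{lem:farey} with $\theta=1/500$ and $Q=\lfloor c_1N\rfloor$. For every nonexceptional $\xi\in\mathcal F_Q\cap[\frac13,\frac23]$, the main term in \eqref{eq:phi} has size at least $cN/Q^2$, while the error is $O(Q/N^2)$. If $c_1$ is a sufficiently small constant, it follows that
\[
(-1)^{p+1}\big(\Phi(\xi)/\Phi_0-1\big)\ge cN^{-2}.
\]

By M\"obius inversion, $(1+o(1))Q^2/(3\pi^2)$ elements of $\mathcal F_Q\cap[\frac13,\frac23]$ have an even numerator. Consecutive Farey fractions $p/q<p'/q'$ satisfy $p'q-pq'=1$, so the successor of each of these elements has an odd numerator. The intervals joining them to their successors are disjoint, and at most one leaves $[\frac13,\frac23]$. Each exceptional fraction is an endpoint of at most one of them. Since $7/500<1/(3\pi^2)$, at least $cQ^2$ intervals remain.
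\end{proof}

\begin{theorem}[Toeplitz lower bound]\label{thm:toep}
There are absolute constants $c,\gamma_0>0$ with the following property. For every sufficiently large $n$, there is a Toeplitz pair of order $n$, with $b>0$, for which \eqref{eq:main} has at least $cn^2$ solutions with no zero entry and with $\kappa(x)\le n^{\gamma_0}$.
\end{theorem}

\begin{proof}
Let $\nu=\lfloor n/2\rfloor$ and $N=\lfloor\nu/5\rfloor$. Identify $\R^\nu$ with power series modulo $z^\nu$, so that multiplication by a series is a lower triangular Toeplitz matrix. Let $C_j$ be the Chebyshev polynomials of the first kind, and put $\zeta(z)=2z/(1+z^2)$. The generating function $\sum_jC_j(y)z^j=(1-yz)/(1-2yz+z^2)$ gives
\[
\Psi(t,z):=\sum_{j\ge0}\big(C_j(1/t)-C_j(0)\big)z^j=\frac{z(1-z^2)}{(1+z^2)^2}\cdot\frac1{t-\zeta(z)}.
\]
Write $1/t=\sin(\pi\xi/2)$. Then $\xi\in[\frac13,\frac23]$ corresponds monotonically to $t\in\mathcal I=[2/\sqrt3,2]$. The absolute value of $C_j(1/t)-C_j(0)$ is $|\sin\pi(l+\frac12)\xi|$ for $j=2l+1$, and $1-\cos\pi l\xi$ for $j=2l$. Hence
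\begin{equation}\label{eq:cheb}
\sum_{j<N}w_j\,|C_j(1/t)-C_j(0)|=\Phi(\xi).
\end{equation}

The operator $w(N^{-1}z\,\partial_z)$ multiplies the coefficient of $z^j$ by $w(j/N)$. It has order four, so
\[
w(N^{-1}z\,\partial_z)\Psi=\sum_{l=0}^4\frac{h_l(z)}{(t-\zeta(z))^{l+1}},
\]
where the $h_l$ do not depend on $t$. Each $h_l$ is a linear combination, with bounded coefficients, of fixed rational functions whose denominators are powers of $1+z^2$. Its first $\nu$ Taylor coefficients are therefore at most $N^{O(1)}$ in size. The Taylor coefficients of
\[
\frac1{t-\zeta(z)}=\frac{1+z^2}{t\,(1-2z\sin(\pi\xi/2)+z^2)}
\]
are bounded uniformly for $t\in\mathcal I$.

For $\Lambda\ge1$, let $G$ be the matrix of multiplication by $\zeta(z)+\Lambda z^N$, and set
\[
h=\Phi_0^{-1}\sum_{l=0}^4\Lambda^{-l}z^{\nu-(l+1)N}h_l(z).
\]
For large $N$, the matrix $(tI-G)^{-1}$ is multiplication by $\sum_{k=0}^5\Lambda^kz^{kN}(t-\zeta)^{-k-1}$. Thus
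\[
(tI-G)^{-1}h=\Phi_0^{-1}\sum_{k=0}^5\sum_{l=0}^4\Lambda^{k-l}z^{\nu-N+(k-l)N}\frac{h_l}{(t-\zeta)^{k+1}}\pmod{z^\nu}.
\]
The terms with $k>l$ vanish. Those with $k<l$ have total norm at most $N^{O(1)}/\Lambda$. Those with $k=l$ sum to $\Phi_0^{-1}z^{\nu-N}w(N^{-1}z\,\partial_z)\Psi$, whose norm is $\Phi(\xi)/\Phi_0$ by \eqref{eq:cheb}. Taking $\Lambda$ to be a sufficiently large fixed power of $N$, we obtain
\[
\|(tI-G)^{-1}h\|_1=\Phi(\xi)/\Phi_0+O(N^{-3})\qquad(t\in\mathcal I).
\]
By Lemma \ref{lem:osc}, Lemma \ref{lem:transfer} applies with $\mathcal N\ge cn^2$, $\delta\asymp n^{-2}$ and $H=n^{O(1)}$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:toep} together give the following.

\begin{corollary}\label{cor:theta}
For every fixed $\gamma\ge\gamma_0$, the maximum number of solutions of \eqref{eq:main} with $\kappa(x)\le n^\gamma$ is $\Theta(n^2)$. This holds whether the maximum is taken over Toeplitz pairs, over admissible pairs, or over all real pairs with $\|A\|_1\le2$ and $\|b\|_1\le1$.
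\end{corollary}

\subsection{More than quadratically many solutions}

We now drop the restriction on the conditioning. The next lemma uses polynomials indexed by the vertices of a cube, so that each \emph{edge} of the cube produces many zeros. Many edges would produce their zeros at the same place. We separate them by small changes of variable, chosen to agree at the relevant points for the two ends of an edge.

\begin{lemma}\label{lem:poly}
Let $s\ge2$ and $R\ge1$ be integers, and put $m=2sR\,2^{s^6}$ and $d=9s^6$. There are real polynomials $p_1,\dots,p_m$ of degree at most $d$, and a number $\eta>0$, such that
\[
F(t)=\sum_{i=1}^m\max\{p_i(t),0\}-2\eta
\]
changes sign at least $smd/48$ times in $(0,s^5+1)$.
\end{lemma}

\begin{proof}
Put $k=s^2$, $L=s^5$ and $K=5k^2$. We let $\eps\to0^+$, and the implied constants in this proof may depend on $s$ and $R$. Set
\[
\Delta=\eps^{2k+1},\qquad \eta=\eps^{4k+4s-3},\qquad t_{iaj}=i+a\eps^2+j\Delta ,
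\]
where $1\le i\le L$, $1\le a\le s$ and $1\le j\le k$.

\emph{Step 1: the basic polynomials.} Let $g(i)\in\{1,\dots,s\}$ be the residue of $i$ modulo $s$. For $1\le a,g\le s$ define the nonnegative polynomials
\[
\Omega_a=\prod_{i=1}^L(t-i-a\eps^2)^2,\qquad \Omega=\prod_{a=1}^s\Omega_a,\qquad u_g=\eps^{-2k-1}\prod_{i:\,g(i)=g}(t-i)^{2k}.
\]
Both $\Omega$ and $u_g$ have degree $2sL$. Let $e_{ia}$ be the polynomial of degree less than $k$ determined by
\begin{equation}\label{eq:interp}
e_{ia}+u_{g(i)}+\eps^{4k}\Omega_a/\Omega=(-1)^j\Delta^k\qquad\text{at }t=t_{iaj},\quad 1\le j\le k.
\end{equation}
Consider divided differences of order $l\le k-1$ at these nodes. By the mean value formula, those of $u_{g(i)}$ are $O(\eps^{-2k-1+2(2k-l)})$, and those of $\eps^{4k}\Omega_a/\Omega$ are $O(\eps^{4k-4(s-1)-2l})$. Those of the right-hand side are $O(\Delta^{k-l})$. All three bounds are $O(\eps)$. Newton's interpolation formula therefore shows that the coefficients of $e_{ia}$ are $O(\eps)$.

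For $v\in\{0,1\}^{L\times s}$ put
\[
Y_v=1+\sum_{i,a}v_{ia}e_{ia},\qquad
P_{a,v}=\eta-\eps^{4k}\Omega_a-\Omega Y_v,\qquad
P^*_{g,v}=\eta+\Omega(Y_v-u_g).
\]
Then $Y_v=1+O(\eps)$ on bounded sets. The polynomials $P_{a,v}$ and $P^*_{g,v}$ have degree at most $4sL$, and their coefficients are $O(\eps^{-2k-1})$. For small $\eps$ and every $v$ we have:
\begin{itemize}
\item[(a)] At $t_{iaj}$, both $P_{a,v}$ and $P^*_{g(i),v}$ equal $(1+o(1))\eta$, while $P^*_{g,v}\le-\eta$ for $g\ne g(i)$.
\item[(b)] If $t=t_{iaj}+o(\eps^2)$ and $a'\ne a$, then $P_{a',v}(t)\le-\eta$.
\item[(c)] If $|t-i|\asymp\eps$, then $P_{a,v}(t)\le-\eta$ and $P^*_{g,v}(t)\le-\eta$ for all $a$ and $g$.
\end{itemize}
For (a), at $t_{iaj}$ we have $\Omega_a\asymp\Delta^2$ and $\Omega\asymp\Delta^2\eps^{4(s-1)}=\eps\eta$. Also $\eps^{4k}\Omega_a=o(\eta)$ and $u_{g(i)}=o(1)$, whereas $u_g\asymp\eps^{-2k-1}$ for $g\ne g(i)$. For (b), we have $\Omega Y_v\ge0$, and $\eps^{4k}\Omega_{a'}\asymp\eps^{4k+4}$ dominates $\eta$ because $s\ge2$. For (c), $\Omega\asymp\eps^{2s}$ dominates $\eta$, and every $u_g$ tends to infinity.

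If $v_{ia}=0$, let $v^{ia}$ be obtained from $v$ by changing this entry to $1$. By \eqref{eq:interp},
\begin{equation}\label{eq:alt}
P_{a,v^{ia}}+P^*_{g(i),v}-2\eta=(-1)^{j+1}\Omega\Delta^k\qquad\text{at }t=t_{iaj}.
\end{equation}
The absolute value of the right-hand side has order $\eps^{2k^2+5k+4s-2}$.

\emph{Step 2: the changes of variable.} Fix real numbers $\lambda_0$, $\lambda_a$ and $\lambda_{ia}$ that are linearly independent over $\mathbb Q$. For $1\le r\le R$ put
\[
\rho_{r,v}(t)=r\lambda_0+\sum_{i,a}v_{ia}\Big(\lambda_a+\lambda_{ia}\prod_{j=1}^k(t-t_{iaj})\Big).
\]
Consider the $2sR\,2^{sL}=m$ pairs $(P,\rho)$ of the forms
\[
(P^*_{g,v},\ \rho_{r,v})\qquad\text{and}\qquad(P_{a,v},\ \rho_{r,v}-\lambda_a).
\]
To each pair we assign the polynomial $p$ obtained by keeping only $P(t)$ and the terms with $l<K$ on the right of \eqref{eq:lagrange}. These are $p_1,\dots,p_m$. Their degrees are at most $4sL+Kk=9s^6$. By Lemma \ref{lem:lagrange}, for $t\in[0,L+1]$,
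\begin{equation}\label{eq:trunc}
p(t)=P(y)+O(\eps^{K-2k-1}),\qquad\text{where }y+\eps\rho(y)=t.
\end{equation}
Since $k\ge4$ and $4s\le2k$, we have $K-2k-1>2k^2+5k+4s-2$. The error in \eqref{eq:trunc} is thus negligible compared with \eqref{eq:alt}, and also compared with $\eta$.

\emph{Step 3: the signs.} Fix $(r,v,i,a)$ with $v_{ia}=0$, and consider the points
\[
\tau_j=t_{iaj}+\eps\rho_{r,v}(t_{iaj}),\qquad 1\le j\le k.
\]
They increase with $j$ and span an interval of length $O(\Delta)$. For any one of the $m$ pairs $(P,\rho)$, the point $y$ in \eqref{eq:trunc} that corresponds to $t=\tau_j$ satisfies
\begin{equation}\label{eq:shift}
y-t_{iaj}=\eps(1+O(\eps))\,(\rho_{r,v}-\rho)(t_{iaj}).
\end{equation}
Moreover,
\begin{equation}\label{eq:label}
\lim_{\eps\to0}\rho_{r',v'}(t_{iaj})=r'\lambda_0+\sum_{a'}\lambda_{a'}\sum_{i'}v'_{i'a'}+\sum_{i'\ne i}\sum_{a'}v'_{i'a'}\lambda_{i'a'}(i-i')^k .
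\end{equation}
By rational independence, this number determines $r'$, the rows of $v'$ other than row $i$, and the column sums of $v'$. So the last factor in \eqref{eq:shift} has a nonzero limit, except in the following two cases.
\begin{itemize}
\item[(i)] The pair is $(P^*_{g,v},\rho_{r,v})$ for some $g$. Then $y=t_{iaj}$.
\item[(ii)] The pair is $(P_{a',v^{ia'}},\rho_{r,v^{ia'}}-\lambda_{a'})$ for some $a'$ with $v_{ia'}=0$. Then $\rho-\rho_{r,v}=\lambda_{ia'}\prod_{j'}(t-t_{ia'j'})$. Hence $y=t_{iaj}$ if $a'=a$, and $y=t_{iaj}+O(\eps^{2k+1})$ otherwise.
\end{itemize}
For all other pairs, $|y-i|\asymp\eps$. By (a), (b), (c) and \eqref{eq:trunc}, exactly two of the $m$ polynomials are positive at $\tau_j$. They are those of case (i) with $g=g(i)$, and of case (ii) with $a'=a$. By \eqref{eq:alt}, $F(\tau_j)$ has the sign $(-1)^{j+1}$.

The intervals $[\tau_1,\tau_k]$ belonging to different quadruples $(r,v,i,a)$ are disjoint. Their distance has order $1$ if the indices $i$ differ. Otherwise it has order $\eps$ if the pairs $(r,v)$ differ, by \eqref{eq:label}, and order $\eps^2$ if only $a$ differs. There are $RsL\,2^{sL-1}=mL/4$ quadruples with $v_{ia}=0$. The number of sign changes is therefore at least
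\[
\frac{mL(k-1)}4\ge\frac{3ms^7}{16}=\frac{smd}{48}.\qedhere
\]
\end{proof}

\begin{theorem}[Superquadratic lower bound]\label{thm:super}
For every sufficiently large $n$ there is an admissible pair of order $n$, not necessarily Toeplitz, with $\omega=\|M\|_1$ and $b>0$, for which \eqref{eq:main} has at least $cn^2(\log n)^{1/6}$ nondegenerate solutions with no zero entry.
\end{theorem}

\begin{proof}
Let $\nu=\lfloor n/2\rfloor$. Take the largest $s$ with $2s\,2^{s^6}\le\nu/2-1$, and then the largest $R$ with $m=2sR\,2^{s^6}\le\nu/2-1$. Thus $s\asymp(\log n)^{1/6}$ and $m\asymp n$. Apply Lemma \ref{lem:poly}. Choose $\beta>0$ so large that $p_0=\sum_{i=1}^mp_i-4\eta+\beta$ is positive on $[0,s^5+1]$. On this interval,
\[
\sum_{i=0}^m|p_i|-\beta=2F .
\]
Put $d_1=\lfloor\nu/(2d)\rfloor$, so that $d_1d\asymp n$. The polynomial $\frac12(s^5+1)(1+C_{d_1}(t))$ traverses $[0,s^5+1]$ exactly $d_1$ times as $t$ traverses $[-1,1]$. Substituting it into $(p_0,\dots,p_m)/\beta$ gives a polynomial map $q:\R\to\R^{m+1}$ of degree at most $\nu/2$. The function $\|q(t)\|_1-1$ has at least $d_1smd/48\ge cn^2(\log n)^{1/6}$ sign changes in $[-1,1]$.

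It remains to approximate $\|q\|_1$ by the norm of a resolvent vector. Let $d_2=\nu-m-1\ge\nu/2$, and write $q(t)=q(0)+tU(1,t,\dots,t^{d_2-1})^T$ with a constant matrix $U$. Let $Z$ be the lower shift matrix of order $d_2$. For $\theta>0$ set
\[
B=\begin{pmatrix}Z&0\\ \theta^{-1}U&0\end{pmatrix}\in\R^{\nu\times\nu},\qquad
y=\begin{pmatrix}\theta e_1\\ q(0)\end{pmatrix}.
\]
Then $B$ is nilpotent, and
\[
(I-tB)^{-1}y=\begin{pmatrix}\theta(1,t,\dots,t^{d_2-1})^T\\ q(t)\end{pmatrix}.
\]
Choose $\theta$ small, and then choose an invertible matrix $\widetilde B$ close to $B$. With $G=\widetilde B^{-1}$ and $h=-Gy$, the matrix $tI-G=-G(I-t\widetilde B)$ is invertible on $[-1,1]$, and $(tI-G)^{-1}h=(I-t\widetilde B)^{-1}y$. Hence $\|(tI-G)^{-1}h\|_1$ can be made uniformly as close to $\|q(t)\|_1$ as we wish. The sign changes persist, and Lemma \ref{lem:transfer} applies for some $\delta>0$ and some finite $H$.
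\end{proof}

\begin{remark}
By Theorem \ref{thm:upper}, at least half of the solutions in Theorem \ref{thm:super} satisfy $\kappa(x)\ge n^{c(\log n)^{1/6}}$. In both constructions, the norms of the solutions are simple roots of $f(\mu)-\mu$, at which $f$ is analytic. The Newton iteration of \cite{WKM} therefore converges quadratically to each of them when it is started close enough.
\end{remark}

\section{Conclusions}

For admissible data, the small solution of \eqref{eq:main} can be accompanied by many others. If the inverse Jacobian is bounded by a sufficiently large fixed power of $n$, their maximum number is $\Theta(n^2)$, and Toeplitz pairs already attain this order. Without a bound on the conditioning, the maximum number of nondegenerate solutions over admissible pairs lies between $cn^2(\log n)^{1/6}$ and $O(n^3)$. We have not determined the exact order in this unrestricted case, nor whether Toeplitz pairs can have superquadratically many nondegenerate solutions.

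\end{document}
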